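\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[paperwidth=8.5in, textwidth=6in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\e}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\rd}{\,\mathrm{d}}

\title{Sharp variance rates and confidence interval widths\\ for scrambled Halton points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jain, Hickernell, Owen and Sorokin showed that replicating a randomized
quasi-Monte Carlo rule of variance $\Theta(n^{-\theta})$ gives Bennett
confidence intervals of width $\Theta(N^{-\theta/(\theta+1)})$ from $N$ values
of a bounded integrand. They remarked that no nontrivial case with $\theta>2$
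had been published for scrambled Halton points. We find how large $\theta$ can
be, in fixed dimension $d\ge2$, under nested uniform or random linear
scrambling. Suppose that the integrand has continuous mixed partial derivatives
of order up to one in each variable, and that the highest of them is not
identically zero. Then the average over $n$ points has variance
$\Theta(n^{-2}\sum_j|n|_{b_j})$, where $|n|_{b_j}$ is the $b_j$-adic absolute
value of $n$ and $b_j$ is the $j$th base. So $\theta=2+1/d$ is attained at
suitable $n$ and is never exceeded. Parabolic weights on the same points give a
variance asymptotic to an explicit multiple of $n^{-3}(\log n)^{d-1}$ through
all $n$, and no nonrandom weights summing to one have a smaller constant. Among
intervals computed from the replicates and valid for every distribution on
$[0,1]$, the best expected width is $\Theta(N^{-(2d+1)/(3d+1)})$ with equal
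weights and $\Theta(N^{-3/4}(\log N)^{(d-1)/4})$ with nonnegative weights.
\end{abstract}

\section{Introduction}

We study how accurate scrambled Halton points can be, and how narrow a finite
sample confidence interval their replicates can support. The question comes from
Jain, Hickernell, Owen and Sorokin \cite{JHOS}. They split $N$ evaluations of an
integrand $f:[0,1]^d\to[0,1]$ into $R$ independent randomized quasi-Monte Carlo
(RQMC) estimates of $n$ points each, and apply a confidence interval for a
bounded mean. If one estimate has variance $\Theta(n^{-\theta})$, then their best
split for the Bennett interval gives width $\Theta(N^{-\theta/(\theta+1)})$.
Scrambled Sobol' points reach $\theta=3$ on smooth integrands, apart from
logarithms, when $n$ is a power of $2$. In their last paragraph those authors
turn to the Halton sequence \cite{Hal60}. They describe it as lacking markedly
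better sample sizes, and they report that no nontrivial example with $\theta>2$
is in print. With $\theta=2$ the width has order $N^{-2/3}$.

We show that Halton points do have better sample sizes, and we find exactly how
much better they are. Let the bases be $b_1,\dots,b_d$, and let $1/|n|_b$ be the
largest power of $b$ dividing $n$. For a smooth integrand that depends on all $d$
variables, the variance is within constant factors of
$$
n^{-2}\bigl(|n|_{b_1}+\dots+|n|_{b_d}\bigr)
$$
at every $n$. Its best order is $n^{-2-1/d}$, with no logarithmic factor. If no
main effect of $f$ is constant, then no other equally weighted point set
scrambled in these bases has a better order. Unequal weights remove the
obstacle. Giving the points $i=0,\dots,n-1$ weights proportional to $(i+1)(n-i)$
keeps the estimate unbiased and inside $[0,1]$. When $d\ge2$ and the highest mixed
derivative of $f$ is not identically zero, these weights give variance of order
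$n^{-3}(\log n)^{d-1}$ through all sample sizes. They are asymptotically the best
weights, including the constant.

The closest earlier work is by Owen and Pan \cite{OP}. They decompose the
variance of scrambled Halton points into components, and show that each component
drops out when $n$ is a multiple of a certain product of powers of the bases.
They deduce that the variance is $o(1/n)$ and at most $O(\log d)$ times that of
plain Monte Carlo. Our starting point is a Fourier form of their decomposition.
Hellekalek, Kritzer and Pillichshammer \cite{HKP} use $b$-adic Fourier analysis
to get mean squared error $n^{-2}$, up to logarithms, for randomly shifted Halton
points. The rate $n^{-3}(\log n)^{d-1}$ for scrambled nets is from
\cite{Owe97,Owe08}. Equal weights on a sequence cannot give such a rate at every
$n$ \cite{Sob98,Owe16}.

Tapered weights were introduced for Kronecker sequences by Haselgrove
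\cite{Has61}; see also \cite{SM82}. A different weighting that gives higher order
convergence at all $n$ is in \cite{HKKN}. In time series analysis, parabolic
weights are known to be efficient for the mean of a stationary sequence whose
spectral density has a double zero at the origin \cite{Vit73,Ade74}. Those
theorems do not apply here, because our spectral measure is purely atomic. We
show that its atoms imitate such a density near the origin.

Section~\ref{sec:back} gives notation, the variance formula, and what we need
about intervals for a bounded mean. Section~\ref{sec:asy} proves matching upper
and lower bounds, first for equal weights, then for general weights, and then for
interval widths. Section~\ref{sec:finite} treats a linear integrand exactly and
finds the sharp constant in the rate $n^{-2-1/d}$ for it.
Section~\ref{sec:disc} discusses the scope of the results.

\section{Background and notation}\label{sec:back}

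The bases $b_1,\dots,b_d$ are fixed distinct primes. Put
$$
B=\prod_{j=1}^db_j,\qquad \Gamma=\prod_{j=1}^d\frac{b_j}{b_j-1},\qquad
\cm=\bigl\{b_1^{k_1}\cdots b_d^{k_d}\mid k_1,\dots,k_d\ge0\bigr\}.
$$
For $M\in\cm$ we write $k_j$ for the exponent of $b_j$ in $M$. With $\varphi$
denoting Euler's totient, $M/\varphi(M)\le\Gamma$, with equality when $B\mid M$.
Also $\sum_{M\in\cm}1/M=\Gamma$. We write $\{x\}$ for the fractional part of $x$,
$\|\cdot\|$ for the $L^2$ norm, and $e(x)=\exp(2\pi\sqrt{-1}\,x)$. The positive
constants $c$ and $C$ can change from line to line. They, and the constants in
$O$ and $\Theta$, may depend on $f$, the bases and the confidence level. We write
$a_n\sim a_n'$ when $a_n/a_n'\to1$.

\subsection{Scrambled Halton points}

If $i=\sum_{\ell\ge1}i_\ell b_j^{\ell-1}$ in base $b_j$, then coordinate $j$ of
Halton point $i\ge0$ is $\sum_{\ell\ge1}i_\ell b_j^{-\ell}$. Points $i$ and $i'$
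share their first $r$ digits in that coordinate exactly when $b_j^r\mid i-i'$.

We scramble the coordinates independently, coordinate $j$ in base $b_j$, and call
the resulting points $\bsx_0,\bsx_1,\dots$. The scramble is either the nested
uniform one of \cite{Owe95}, or the random linear one of \cite{Mat98} with a
digital shift. We use only two standard properties that they share. Each output
is uniform on $[0,1]$. If two inputs agree in exactly $r$ leading digits, then
their outputs are uniformly distributed over the pairs that agree in exactly $r$
leading digits.

For nonrandom weights $w=(w_0,\dots,w_{n-1})$ let
$$
Y=\sum_{i=0}^{n-1}w_if(\bsx_i),\qquad V(w)=\var(Y),\qquad
\hat w(\xi)=\sum_{i=0}^{n-1}w_ie(i\xi).
$$
If the weights sum to one, then $\e(Y)=\mu=\int f(\bsx)\rd\bsx$. If they are also
nonnegative and $0\le f\le1$, then $0\le Y\le1$. We write $\sigma_n^2$ for the
variance when every $w_i$ is $1/n$.

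\subsection{A variance formula}

An interval of level $k$ in base $b$ has the form $[\ell b^{-k},(\ell+1)b^{-k})$.
Let $E_{j,k}$ average a function over $x_j$ within the intervals of level $k$ in
base $b_j$. Put $\Delta_{j,0}=E_{j,0}$ and $\Delta_{j,k}=E_{j,k}-E_{j,k-1}$ for
$k\ge1$. We drop $j$ when only one variable is involved. Every $f\in L^2[0,1]^d$
has the orthogonal decomposition
$$
f=\sum_{M\in\cm}f_M,\qquad f_M=\Delta_{1,k_1}\cdots\Delta_{d,k_d}f,
$$
in which $f_1=\mu$. Let $\tau_M=\|f_M\|$. All sums over $M$ below are within $\cm$.

Let $x$ and $x'$ be scrambled versions of two numbers that share exactly $r$
leading digits in base $b$. Given $x$, the point $x'$ is uniform on the level $r$
interval containing $x$ with the level $r+1$ interval containing $x$ removed.
Therefore $\e(g(x')\mid x)=(bE_rg-E_{r+1}g)(x)/(b-1)$. On the range of $\Delta_k$
this operator is multiplication by
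$$
\lambda_b(k,r)=\begin{cases}1,&k\le r,\\ -1/(b-1),&k=r+1,\\ 0,&k>r+1.\end{cases}
$$
Identical inputs have $r=\infty$. By independence of the coordinates, any two
points that share exactly $r_j$ leading digits in coordinate $j$ have scrambled
versions with
\begin{align}\label{eq:cov}
\cov\bigl(f(\bsx),f(\bsx')\bigr)=\sum_{M>1}\tau_M^2\prod_{j=1}^d\lambda_{b_j}(k_j,r_j).
\end{align}

\begin{lemma}\label{lem:var}
For scrambled Halton points and $f\in L^2[0,1]^d$,
\begin{align}\label{eq:var}
V(w)=\sum_{M>1}\tau_M^2G_M(w),\quad\text{where}\quad
G_M(w)=\frac1{\varphi(M)}\sum_{\substack{-M/2<a\le M/2\\ \gcd(a,M)=1}}|\hat w(a/M)|^2.
\end{align}
If $M\ge Bn$, then $G_M(w)=\sum_iw_i^2$. If $w$ is the indicator of $m$
consecutive indices, then $G_M(w)\le\Gamma r$, where $r$ is the remainder of $m$
modulo $M$.
\end{lemma}

\begin{proof}
The Ramanujan sum $c_M(h)$ is the sum of $e(ah/M)$ over the values of $a$ in
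\eqref{eq:var}. Both $c_M(h)$ and $\varphi(M)$ are multiplicative in $M$. If $b^r$
is the largest power of a prime $b$ dividing $h$, then
$c_{b^k}(h)/\varphi(b^k)=\lambda_b(k,r)$. For Halton points $i$ and $i'$, the
product in \eqref{eq:cov} is therefore $c_M(i-i')/\varphi(M)$. Multiplying by
$w_iw_{i'}$ and summing gives \eqref{eq:var}.

That product vanishes unless $i-i'$ is divisible by
$\prod_{j:k_j\ge1}b_j^{k_j-1}$, which is at least $M/B$. For $M\ge Bn$ this
leaves only $i=i'$. For the last claim, any $M$ consecutive indices contribute
zero to $\hat w(a/M)$ when $M\nmid a$. Parseval's identity for the remaining $r$
indices gives $\sum_{a=1}^{M-1}|\hat w(a/M)|^2=Mr-r^2\le Mr$.
\end{proof}

\subsection{Smooth integrands}

For $u\subseteq\{1,\dots,d\}$, let $\partial^uf$ be the derivative of $f$ taken
once in each $x_j$ with $j\in u$. We write $\partial^{1:d}f$ when $u$ is the whole
set. We call $f$ \emph{smooth} if every $\partial^uf$ is continuous on $[0,1]^d$.
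Part (a) of the next lemma is a mixed base version of estimates in
\cite{Owe97,Owe08}.

\begin{lemma}\label{lem:coef}
{\rm(a)} If $f$ is smooth, then $\tau_M\le C/M$, and as $\min_jk_j\to\infty$,
$$
M^2\tau_M^2\to\|\partial^{1:d}f\|^2\prod_{j=1}^d\frac{b_j^2-1}{12}.
$$
{\rm(b)} If $h:[0,1]\to\real$ is absolutely continuous and not constant, then in
any base $b$ there are $c>0$ and $k_0\ge1$ with $\|\Delta_kh\|^2\ge cb^{-2k}$ for
all $k\ge k_0$.
\end{lemma}

\begin{proof}
(a) Let $u=\{j\mid k_j\ge1\}$. Take $U_j$ uniform on the level $k_j$ interval
containing $x_j$. For $j\in u$, take $U_j'$ uniform on the level $k_j-1$ interval
containing $x_j$, with all of these variables independent. Then $f_M(\bsx)$ is the
expectation of the oriented integral of $\partial^uf$ from $U_j'$ to $U_j$ in each
$j\in u$, with the other arguments set to $U_j$. The box of integration has volume
at most $B/M$, so $|f_M|\le C/M$.

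As $\min_jk_j\to\infty$, uniform continuity gives
$$
f_M(\bsx)=\partial^{1:d}f(\bar\bsx)\prod_{j=1}^d\e(U_j-U_j')+o(1/M)
$$
uniformly in $\bsx$, where $\bar x_j=\e(U_j')$. As $x_j$ ranges over an interval
of level $k_j-1$, the factor $\e(U_j-U_j')$ takes $b_j$ equally likely values with
mean zero and spacing $b_j^{-k_j}$. Its mean square is $b_j^{-2k_j}(b_j^2-1)/12$.
Squaring and integrating leaves a Riemann sum for $\|\partial^{1:d}f\|^2$.

(b) At a point $x$ where $h$ is differentiable, the same calculation gives
$$
b^{2k}E_{k-1}\bigl[(\Delta_kh)^2\bigr](x)\to h'(x)^2(b^2-1)/12.
$$
The left side integrates to $b^{2k}\|\Delta_kh\|^2$. Since $h'\ne0$ on a set of
positive measure, Fatou's lemma completes the proof.
\end{proof}

\subsection{Intervals for a bounded mean}

Fix $0<\alpha<1/2$. We call a possibly randomized interval computed from
independent and identically distributed $Y_1,\dots,Y_R$ \emph{valid} if it covers
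their mean with probability at least $1-\alpha$ for every distribution on $[0,1]$.
The intervals of \cite{WR} used in \cite{JHOS} are valid, as are the more recent
ones studied in \cite{MR,Ming,Ora}. Theorem 4 of Maurer and Pontil \cite{MP} shows
that for $R\ge2$, with sample mean $\bar Y$ and unbiased sample variance $s^2$, the
empirical Bernstein interval
\begin{align}\label{eq:eb}
\bar Y\pm\biggl(\sqrt{\frac{2s^2\log(4/\alpha)}R}+\frac{7\log(4/\alpha)}{3(R-1)}\biggr)
\end{align}
is valid. If $\var(Y_1)=\sigma^2$, then $\e(s)\le\sigma$ and the expected width is
$O(\sigma/\sqrt R+1/R)$. A standard two point argument shows that this order
cannot be improved at any distribution. See \cite{SR} for related lower bounds.

\begin{lemma}\label{lem:ci}
Let $\eta=1/2-\alpha$. Under any distribution $P$ on $[0,1]$ with variance
$\sigma^2$, a valid interval has expected width at least
$(\eta^2/2)\max(\sigma/\sqrt R,1/R)$.
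\end{lemma}

\begin{proof}
Let $P$ have mean $\mu$. Suppose that $Q$ is a distribution on $[0,1]$ with $Q^R$
within $\eta$ of $P^R$ in total variation. Under $P$, the interval then contains
both means with probability at least $1-2\alpha-\eta=\eta$. One such $Q$ mixes $P$
with mass $\eta/R$ at the endpoint of $[0,1]$ farther from $\mu$. That moves the
mean by at least $\eta/(2R)$, which suffices if $\sigma\sqrt R\le1$. Otherwise take
$\mathrm{d}Q/\mathrm{d}P=1+\eta(y-\mu)/(\sigma\sqrt R)\ge0$. This moves the mean by
$\eta\sigma/\sqrt R$. The chi-squared divergence of $Q^R$ from $P^R$ is
$(1+\eta^2/R)^R-1\le2\eta^2$, so the total variation distance is at most
$\eta/\sqrt2$.
\end{proof}

\section{Asymptotic variance and width comparisons}\label{sec:asy}

\subsection{Equal weights}

Let $\Lambda(n)=\sum_{j=1}^d|n|_{b_j}$. The integers $1/|n|_{b_j}$ are pairwise
coprime divisors of $n$, so their product is at most $n$. The inequality of
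arithmetic and geometric means then gives
\begin{align}\label{eq:amgm}
\Lambda(n)\ge d\,n^{-1/d}.
\end{align}
For real $t\ge1$, define
\begin{align}\label{eq:goodn}
n(t)=\prod_{j=1}^db_j^{\lfloor\log t/\log b_j\rfloor}.
\end{align}
Each factor lies in $(t/b_j,t]$. Hence $t^d/B<n(t)\le t^d$, and
$\Lambda(n)=O(n^{-1/d})$ along these sample sizes.

\begin{theorem}\label{thm:equal}
Consider the average of $f$ over the first $n$ scrambled Halton points.

{\rm(a)} If $f$ is smooth, then $\sigma_n^2\le Cn^{-2}\Lambda(n)$ for all $n\ge1$.
In particular, $\sigma_n^2=O(n^{-2-1/d})$ along the sample sizes \eqref{eq:goodn}.

{\rm(b)} Let $f\in L^2[0,1]^d$. Suppose that for each $j$ the weak derivative
$\partial f/\partial x_j$ exists, is integrable, and is not almost everywhere zero.
Then $\sigma_n^2\ge cn^{-2}\Lambda(n)\ge cd\,n^{-2-1/d}$ for all $n\ge1$.
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:var}, $G_M=0$ when $M\mid n$, and $G_M\le\Gamma M/n^2$
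otherwise. If $M\nmid n$, then $M$ is a multiple of $b_j/|n|_{b_j}$ for some $j$.
Lemma~\ref{lem:coef}(a) gives
$$
n^2\sigma_n^2\le C\sum_{M\nmid n}\frac1M\le C\Gamma\sum_{j=1}^d\frac{|n|_{b_j}}{b_j}.
$$

(b) Fix $j$ and write $b=b_j$. The operators $\prod_{\ell\ne j}\Delta_{\ell,k_\ell}$
split $L^2[0,1]^{d-1}$ into finite dimensional spaces of step functions. Choose an
orthonormal basis for each space. For a basis function $\psi$, let
$h_\psi(x_j)=\int f(\bsx)\psi(\bsx_{-j})\rd\bsx_{-j}$, where $\bsx_{-j}$ omits $x_j$.
Because $\psi$ is bounded, $h_\psi$ has an integrable weak derivative, and so it has
an absolutely continuous version. If every $h_\psi$ were constant, then
$f=\sum_\psi h_\psi\psi$ would not depend on $x_j$. Choose $\psi$ with $h_\psi$ not
constant, and let $M'=\prod_{\ell\ne j}b_\ell^{k_\ell}$ index its space. Then
$\Delta_kh_\psi=\int f_{M'b^k}\,\psi\rd\bsx_{-j}$. By the Cauchy--Schwarz inequality
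and Lemma~\ref{lem:coef}(b),
$$
\tau^2_{M'b^k}\ge\|\Delta_kh_\psi\|^2\ge cb^{-2k},\qquad k\ge k_0.
$$

Let $q=M'b^{k_0}$, which does not depend on $n$. If $|n|_b=b^{-v}$, take $M=qb^v$.
Then $n/M$ is a multiple of $1/q$ and not an integer, so $|\sin(\pi n/M)|\ge2/q$.
Keeping only $a=1$ in \eqref{eq:var},
$$
G_M\ge\frac1M\,\frac{\sin^2(\pi n/M)}{n^2\sin^2(\pi/M)}\ge\frac{4M}{\pi^2q^2n^2}.
$$
Thus $\sigma_n^2\ge\tau_M^2G_M\ge cn^{-2}|n|_{b_j}$. Average over $j$ and use
\eqref{eq:amgm}.
\end{proof}

Both parts apply to every smooth $f$ that depends on all of its variables. For such
an integrand, the variance is $o(n^{-2})$ along a sequence of sample sizes if and
only if the exponent of every $b_j$ in $n$ tends to infinity. When $d\ge2$, an
experiment run at powers of $2$ will see variance $\Theta(n^{-2})$.

One might hope to do better by skipping or thinning the Halton points, or by using
other points altogether. The next theorem shows that the limit comes from the bases
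themselves. We call $\int f(\bsx)\rd\bsx_{-j}$ the $j$th main effect of $f$.

\begin{theorem}\label{thm:any}
Let $f\in L^2[0,1]^d$ have $d$ main effects that are all absolutely continuous and
not constant. There is $c>0$ such that, for every $n$ and any $n$ points of
$[0,1)^d$ scrambled in bases $b_1,\dots,b_d$, the average of $f$ over those points
has variance at least $cn^{-2}\Lambda(n)$.
\end{theorem}

\begin{proof}
By \eqref{eq:cov}, the sum of the $n$ function values has variance
$\sum_{M>1}\tau_M^2g_M$, with coefficients $g_M$ that do not depend on $f$. Taking an
integrand with a single component shows that $g_M\ge0$.

Fix $j$ and write $b=b_j$. Let $N_I$ count the unscrambled points whose $j$th
coordinate is in $I$, and let $Q_k=\sum_IN_I^2$, summed over the intervals of level
$k$. Exactly $Q_k$ ordered pairs of points share at least $k$ digits in this
coordinate. Hence
\begin{align}\label{eq:gk}
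g_{b^k}=Q_k-\frac{Q_{k-1}-Q_k}{b-1}=\frac{bQ_k-Q_{k-1}}{b-1}.
\end{align}
Lemma~\ref{lem:coef}(b), applied to the main effect, gives $\tau_{b^k}^2\ge cb^{-2k}$
for $k\ge k_0$. For any $K\ge k_0$,
\begin{align}\label{eq:tele}
\sum_{k=k_0}^Kg_{b^k}\ge\sum_{k=k_0}^Kb^{k-K}\Bigl(Q_k-\frac{Q_{k-1}}b\Bigr)
=Q_K-\frac{Q_{k_0-1}}{b^{K-k_0+1}}
=\sum_J\sum_{I\subset J}\Bigl(N_I-\frac{N_J}{b^{K-k_0+1}}\Bigr)^2,
\end{align}
where $J$ has level $k_0-1$ and $I$ has level $K$.

The counts $N_J$ sum to $n$, so one of them is nonzero and has
$|N_J|_b=b^{-v}\ge|n|_b$. Take $K=k_0+v$. Then $N_J/b^{v+1}$ is at distance at least
$1/b$ from the integers. This $J$ contributes $b^{v+1}$ terms to \eqref{eq:tele},
each at least $b^{-2}$. Therefore
$$
\sum_{M>1}\tau_M^2g_M\ge cb^{-2K}b^{v-1}\ge cb^{-2k_0-1}|n|_b.
$$
Averaging over $j$ completes the proof.
\end{proof}

\subsection{Unequal weights}

With equal weights, a coarse component with $M\nmid n$ is left with an incomplete
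period at the end of the sample. Tapering the weights reduces the effect of every
incomplete period at once. We use the parabolic weights
\begin{align}\label{eq:par}
w_i^*=\frac{6(i+1)(n-i)}{n(n+1)(n+2)},\qquad i=0,\dots,n-1,
\end{align}
which are positive and sum to one. With $\zeta$ the Riemann zeta function, let
\begin{align}\label{eq:kappa}
\gamma(b)=\frac{(b+1)(b^3-1)}{12b^2}\quad\text{and}\quad
\kappa=\frac{\zeta(3)}{(d-1)!}\,\|\partial^{1:d}f\|^2\prod_{j=1}^d\frac{\gamma(b_j)}{\log b_j}.
\end{align}

\begin{theorem}\label{thm:weights}
Let $d\ge2$, and let $f$ be smooth with $\partial^{1:d}f\not\equiv0$. For the first
$n$ scrambled Halton points, as $n\to\infty$ through all integers,
$$
V(w^*)\sim\inf_wV(w)\sim\frac{3\kappa}{\pi^2}\,\frac{(\log n)^{d-1}}{n^3}.
$$
The infimum is over all $w\in\real^n$ with $\sum_iw_i=1$.
\end{theorem}

The competing weights may be negative and may depend on $f$. To prove the theorem
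we write \eqref{eq:var} as $V(w)=\int|\hat w|^2\rd\nu$. Here $\nu$ is the finite
measure on $(-1/2,1/2]$ that puts mass $\tau_M^2/\varphi(M)$ on each reduced fraction
$a/M$ with $1<M\in\cm$. We first find how much mass is near the origin.

\begin{lemma}\label{lem:spec}
Under the conditions of Theorem~\ref{thm:weights},
\begin{align}\label{eq:spec}
\nu([-t,t])\sim\tfrac23\kappa\,t^3\bigl(\log(1/t)\bigr)^{d-1}\quad\text{as $t\downarrow0$},
\end{align}
and for all $n\ge1$ and $w\in\real^n$,
\begin{align}\label{eq:l2}
V(w)\ge c\,n^{-2}(\log 2n)^{d-1}\sum_iw_i^2.
\end{align}
\end{lemma}

\begin{proof}
For $X\ge2$ and $1<\rho\le2$, let $\cm(X,\rho)=\cm\cap[X,\rho X)$. Within this set,
any $d-1$ of the exponents determine the last one. So it has $O((\log X)^{d-1})$
members, and $O((\log X)^{d-2})$ of them have a prescribed value for one exponent.
We claim that for fixed $\rho$, as $X\to\infty$,
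\begin{align}\label{eq:count}
|\cm(X,\rho)|\sim\frac{\log\rho\,(\log X)^{d-1}}{(d-1)!\prod_{j=1}^d\log b_j}.
\end{align}

We may ignore the members with $k_1=0$. The others have
$y=\sum_{j\ge2}k_j\log b_j<\log X$. The number of vectors $(k_2,\dots,k_d)$ with
$y<\log X$ is asymptotic to the volume
$(\log X)^{d-1}/((d-1)!\prod_{j\ge2}\log b_j)$ of the corresponding simplex. Each
such vector has exactly one $k_1\ge1$ with $X\le M<b_1X$. That $M$ is below $\rho X$
exactly when
$$
\Bigl\{\frac{y-\log X}{\log b_1}\Bigr\}<\frac{\log\rho}{\log b_1}.
$$
The ratio $\log b_2/\log b_1$ is irrational. By Weyl's equidistribution theorem, for
any $\epsilon>0$, the number of solutions in a run of $\ell$ consecutive values of
$k_2$ is within $\epsilon\ell+C_\epsilon$ of $\ell\log\rho/\log b_1$. This is uniform
in $X$ and $k_3,\dots,k_d$, because they only translate the sequence. There are
$O((\log X)^{d-2})$ runs, and \eqref{eq:count} follows.

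For any fixed $k$, all but a vanishing fraction of $\cm(X,\rho)$ have
$\min_jk_j>k$. Lemma~\ref{lem:coef}(a) now gives
$\sum_{M\ge Bn}\tau_M^2\ge cn^{-2}(\log2n)^{d-1}$ for large $n$. The sum is
nonincreasing in $n$, so the bound holds for all $n$ with a smaller $c$. Together
with Lemma~\ref{lem:var}, this proves \eqref{eq:l2}.

The same facts show that for each fixed integer $a\ge1$,
$$
(\log X)^{1-d}\sum_{\substack{M\in\cm(X,\rho)\\ \gcd(a,M)=1}}\frac{M^3\tau_M^2}{\varphi(M)}
\to A_a\log\rho,
$$
where $A_a=0$ if $\gcd(a,B)>1$, and otherwise $A_a$ equals
$$
A=\frac{\Gamma\,\|\partial^{1:d}f\|^2}{(d-1)!}\prod_{j=1}^d\frac{b_j^2-1}{12\log b_j}.
$$
Let $S_a(X)$ be the sum of $\tau_M^2/\varphi(M)$ over $M\ge X$ with $\gcd(a,M)=1$.
Split it into the blocks $\cm(\rho^\ell X,\rho)$ for $\ell\ge0$. Block $\ell$
contributes at most $C\rho^{-3\ell}(1+\ell)^{d-1}$ to $X^3(\log X)^{1-d}S_a(X)$. So
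that quantity is bounded uniformly in $a$ and $X\ge2$. Its limit points as
$X\to\infty$ lie between $\rho^{-3}$ and $1$ times $A_a\log\rho/(1-\rho^{-3})$.
Letting $\rho\downarrow1$ shows that it converges to $A_a/3$.

For $t<1/2$ we have $\nu([-t,t])=2\sum_{a\ge1}S_a(a/t)$. After division by
$t^3(\log(1/t))^{d-1}$, the term $S_a(a/t)$ is at most $Ca^{-3}(1+\log_2a)^{d-1}$ and
tends to $A_a/(3a^3)$. Dominated convergence gives \eqref{eq:spec}, because
$\sum_aA_a/a^3=A\zeta(3)\prod_j(1-b_j^{-3})=\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Let $L_n=n^3(\log n)^{1-d}$ and define a measure on $\real$ by
$\nu_n(S)=L_n\nu(S/n)$. Then
$$
L_nV(w)=\int|\hat w(\xi/n)|^2\rd\nu_n(\xi).
$$
The measure $\nu$ is symmetric on $(-1/2,1/2)$. By \eqref{eq:spec}, $\nu_n$ therefore
converges weakly to $\kappa\xi^2\rd\xi$ on each interval $[-T,T]$. Since $\nu$ is
finite, \eqref{eq:spec} also gives $\nu_n([-T,T])\le CT^3$ for all $T\ge1$ and $n\ge2$.

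Given weights for each $n$, let $\omega_n$ equal $nw_i$ on $[i/n,(i+1)/n)$. Suppose
that $\omega_n$ converges weakly in $L^2[0,1]$ to $\omega$, and put
$\hat\omega(\xi)=\int_0^1\omega(x)e(\xi x)\rd x$. Then $\sum_i|w_i|$ is bounded. So
the functions $\hat w(\xi/n)$ have a common Lipschitz constant, and they differ from
$\hat\omega_n(\xi)$ by $O(|\xi|/n)$. They converge to $\hat\omega$ uniformly on
$[-T,T]$, and hence
\begin{align}\label{eq:local}
\int_{[-T,T]}|\hat w(\xi/n)|^2\rd\nu_n(\xi)\to\kappa\int_{-T}^T\xi^2|\hat\omega(\xi)|^2\rd\xi.
\end{align}

For $w^*$ the limit is $\omega(x)=6x(1-x)$. Extend $w^*$ by zero to all integers. Its
second differences have absolute sum $24/((n+1)(n+2))$. Thus
$4\sin^2(\pi\xi)|\hat w^*(\xi)|\le24/n^2$, which gives
$|\hat w^*(\xi/n)|\le3/(2\xi^2)$ for $0<|\xi|\le n/2$. The region $|\xi|>T\ge1$ then
contributes at most $C\sum_{\ell\ge0}(2^\ell T)^{-4}(2^{\ell+1}T)^3=O(1/T)$ to
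$L_nV(w^*)$, uniformly in $n$. By \eqref{eq:local} and Plancherel's theorem,
$$
L_nV(w^*)\to\kappa\int_\real\xi^2|\hat\omega(\xi)|^2\rd\xi
=\frac{\kappa}{4\pi^2}\int_0^1\omega'(x)^2\rd x=\frac{3\kappa}{\pi^2}.
$$

For the lower bound, take any weights summing to one, and any subsequence along
which $L_nV(w)$ has a finite limit. By \eqref{eq:l2}, $\|\omega_n\|^2=n\sum_iw_i^2$ is
bounded along it. A further subsequence converges weakly to some $\omega$ with
$\int_0^1\omega(x)\rd x=1$. By \eqref{eq:local}, the limit of $L_nV(w)$ is at least
$\kappa\int_\real\xi^2|\hat\omega(\xi)|^2\rd\xi$. That integral is therefore finite,
so $\omega$, extended by zero, has a weak derivative in $L^2(\real)$. In particular
it has a continuous version, which vanishes at $0$ and $1$. Integration by parts
gives
$$
1=\int_0^1\Bigl(\frac12-x\Bigr)\omega'(x)\rd x\le\frac{\|\omega'\|}{\sqrt{12}}.
$$
So the limit is at least $\kappa\|\omega'\|^2/(4\pi^2)\ge3\kappa/\pi^2$.
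\end{proof}

The parabolic weights keep the order of the worst case bound in \cite{OP}. Each set
$J_s=\{i\mid w_i^*>s\}$ consists of consecutive indices, and $w_i^*\le3/(2n)$. So
$w^*=\int_0^{3/(2n)}1_{J_s}\rd s$. The Cauchy--Schwarz inequality and
Lemma~\ref{lem:var} give
$$
G_M(w^*)\le\frac3{2n}\int_0^{3/(2n)}\Gamma|J_s|\rd s=\frac{3\Gamma}{2n}.
$$
For every $f\in L^2$ and every $n$, the variance is thus at most $3\Gamma/2$ times
that of plain Monte Carlo. For the first $d$ primes, $\Gamma=O(\log d)$ by Mertens'
theorem. The estimate is also easy to update as $n$ grows, since it depends only on
the three running sums $\sum_ii^pf(\bsx_i)$ for $p=0,1,2$.

\subsection{Interval widths}

Let $Y_1,\dots,Y_R$ come from independent scrambles of the first $n$ Halton points,
with equal weights. Let $W_N^{\mathrm{eq}}$ be the infimum of the expected width
over all valid intervals and all $n$ and $R$ with $nR\le N$. Let $W_N^{\mathrm{wt}}$
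be that infimum when we may also choose nonnegative weights summing to one. All of
these choices may depend on $f$.

\begin{theorem}\label{thm:width}
Let $d\ge2$ and $0<\alpha<1/2$, and let $f:[0,1]^d\to[0,1]$ be smooth.

{\rm(a)} If $f$ depends on all $d$ variables, then
$W_N^{\mathrm{eq}}=\Theta(N^{-(2d+1)/(3d+1)})$. If no main effect of $f$ is constant,
then the order is unchanged when the Halton points may be replaced by any point set
scrambled in the same bases.

{\rm(b)} If $\partial^{1:d}f\not\equiv0$, then
$W_N^{\mathrm{wt}}=\Theta(N^{-3/4}(\log N)^{(d-1)/4})$.

Both orders are attained by the interval \eqref{eq:eb}, with sample sizes and
weights that do not depend on $f$.
\end{theorem}

\begin{proof}
Let $V$ be the variance of one replicate, and put
$$
H=\max\bigl(\sqrt{nV/N},\,n/N\bigr).
$$
Since $R\le N/n$, Lemma~\ref{lem:ci} bounds the expected width below by $cH$. For
$n\le N/2$ and $R=\lfloor N/n\rfloor$, the interval \eqref{eq:eb} has expected width
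at most $CH$.

(a) Let $n_*=N^{d/(3d+1)}$. If $n\ge n_*$, then $H\ge n_*/N=N^{-(2d+1)/(3d+1)}$. If
$n<n_*$, then Theorem~\ref{thm:equal}(b), or Theorem~\ref{thm:any} for a general point
set, gives $H\ge c(n_*^{-1-1/d}/N)^{1/2}=cn_*/N$. For the upper bound take
$t=N^{1/(3d+1)}$ in \eqref{eq:goodn}. Then $n=\Theta(n_*)$, and
Theorem~\ref{thm:equal}(a) gives $H=O(n_*/N)$.

(b) Let $n_*=N^{1/4}(\log N)^{(d-1)/4}$. From \eqref{eq:l2} and $\sum_iw_i^2\ge1/n$,
$$
\sqrt{nV/N}\ge c\,n^{-1}(\log2n)^{(d-1)/2}N^{-1/2}.
$$
This is at least $cN^{-5/8}$ for $n\le N^{1/8}$, and at least $cn_*/N$ for
$N^{1/8}<n\le n_*$. For $n>n_*$ we have $H\ge n_*/N$. So $H\ge cn_*/N$ in all cases.
Taking $n=\lceil n_*\rceil$ with the weights \eqref{eq:par} gives $H=O(n_*/N)$ by
Theorem~\ref{thm:weights}.
\end{proof}

The Bennett width minimized by the oracle of \cite{JHOS} is also $\Theta(H)$, so it
has the same optimal orders. With equal weights, the exponent $2/3$ improves to $5/7$
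for $d=2$ and to $7/10$ for $d=3$. With parabolic weights it improves to $3/4$ in
every fixed dimension, apart from the logarithm.

\section{Finite sample evaluations}\label{sec:finite}

For a linear integrand we can give the variance exactly. With $\gamma$ from
\eqref{eq:kappa}, let
$$
\Psi_b(n)=12\gamma(b)\sum_{k\ge1}b^{-k}\{n/b^k\}\bigl(1-\{n/b^k\}\bigr).
$$

\begin{theorem}\label{thm:linear}
Let $f(\bsx)=(x_1+\dots+x_d)/d$. For every $n$, the first $n$ Halton points minimize
the variance of the equally weighted average among all sets of $n$ points scrambled
in bases $b_1,\dots,b_d$. Their variance is
\begin{align}\label{eq:linear}
\sigma_n^2=\frac1{12d^2n^2}\sum_{j=1}^d\Psi_{b_j}(n)\ge\frac{n^{-2-1/d}}{12d},
\end{align}
and $\liminf_{n\to\infty}n^{2+1/d}\sigma_n^2=1/(12d)$.
\end{theorem}

\begin{proof}
The only nonzero components with $M>1$ have $M=b^k$ for one of the bases $b$, and
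$\tau_{b^k}^2=(b^2-1)b^{-2k}/(12d^2)$. In the notation of \eqref{eq:gk}, let
$D_k=Q_k-n^2b^{-k}=\sum_I(N_I-nb^{-k})^2$. Then $D_0=0$ and
$g_{b^k}=(bD_k-D_{k-1})/(b-1)$, so
$$
\sum_{k\ge1}\tau_{b^k}^2g_{b^k}=\frac{\gamma(b)}{d^2}\sum_{k\ge1}b^{-2k}D_k.
$$
Each $D_k$ is smallest when the counts at level $k$ differ by at most one, and then it
equals $b^k\{n/b^k\}(1-\{n/b^k\})$. Halton points have this property at every level in
every coordinate, because the intervals of level $k$ correspond to the residues of $i$
modulo $b^k$. This proves the minimality and the equality in \eqref{eq:linear}.

Summing two geometric series gives $\Psi_b(1)=1$. Also $\Psi_b(bn)=\Psi_b(n)/b$. If
$b\nmid m$, then $b^{-k}\le\{m/b^k\}\le1-b^{-k}$, so $\Psi_b(m)\ge\Psi_b(1)$. Hence
$\Psi_b(n)\ge|n|_b$, and \eqref{eq:amgm} gives the inequality in \eqref{eq:linear}.

For the last claim, fix a large integer $L$ and let $T=\varphi(B^L)$. By Dirichlet's
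simultaneous approximation theorem, there are arbitrarily large $s$ for which every
$s/(T\log b_j)$ is within $1/(LT)$ of a positive integer $m_j$. Take
$n=\prod_jb_j^{Tm_j}$. Then every $|n|_{b_j}$ equals $n^{-1/d}(1+O(1/L))$. By Euler's
theorem, $n|n|_{b_j}\equiv1$ modulo $b_j^L$. So the series for $\Psi_{b_j}(n|n|_{b_j})$
and $\Psi_{b_j}(1)$ agree in their first $L$ terms, and
$\Psi_{b_j}(n)=|n|_{b_j}(1+O(2^{-L}))$. Thus
$n^{2+1/d}\sigma_n^2=(1+O(1/L))/(12d)$, and we let $L\to\infty$.
\end{proof}

Table~\ref{tab:linear} evaluates \eqref{eq:linear} for bases $2$ and $3$. The last
column is the ratio of the variance to the lower bound in \eqref{eq:linear}. The
effect of the sample size is already large at small $n$. Using $72$ points gives a
smaller variance than using $128$, and $864$ points give about one tenth of the
variance of $1{,}024$.

\begin{table}[t]\centering
\begin{tabular}{rcccr}
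\toprule
$n$ & Factors & $\sigma_n^2$ & $48n^2\sigma_n^2$ & $24n^{5/2}\sigma_n^2$\\
\midrule
6 & $2\cdot3$ & $5.40\times10^{-4}$ & 0.933 & 1.14\\
72 & $2^3\cdot3^2$ & $1.04\times10^{-6}$ & 0.258 & 1.10\\
864 & $2^5\cdot3^3$ & $2.35\times10^{-9}$ & 0.084 & 1.24\\
\midrule
8 & $2^3$ & $3.94\times10^{-4}$ & 1.211 & 1.71\\
128 & $2^7$ & $1.55\times10^{-6}$ & 1.217 & 6.89\\
1,024 & $2^{10}$ & $2.29\times10^{-8}$ & 1.154 & 18.47\\
\bottomrule
\end{tabular}
\caption{\label{tab:linear}
Variance of the scrambled Halton average of $f(\bsx)=(x_1+x_2)/2$. The first three
sample sizes are from \eqref{eq:goodn}. The last three are the next larger powers
of $2$.}
\end{table}

\section{Discussion}\label{sec:disc}

For the smooth integrands considered here, scrambled Halton points pass $\theta=2$ in
two ways. Sample sizes that are divisible by high powers of all the bases give
$\theta=2+1/d$. Parabolic weights give $\theta=3$, up to logarithms, with no
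restriction on $n$. The first gain is useful only in low dimensions, because it needs
at least $B\mid n$, and $B$ is already $2{,}310$ for the first five primes. The second
has no such requirement. Its constant does grow quickly with the bases, and the terms
neglected in Theorem~\ref{thm:weights} can be smaller by only a logarithmic factor. We
do not claim that the parabolic weights are best at small $n$.

Our lower bounds on variance concern the two scrambles of Section~\ref{sec:back}.
Other randomizations, such as a digital shift alone, have different covariances. The
lower bounds on width concern intervals that are computed from the replicates and are
valid for every distribution on $[0,1]$, which is the setting of \cite{JHOS}. Within
that setting, better intervals for a bounded mean can change only the constants in
Theorem~\ref{thm:width}. Methods that use the individual function values, or special
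features of the distribution of a replicate, are not covered.

Theorem~\ref{thm:equal} shows that weights taking one value cannot reach $\theta=3$
when $d\ge2$, while the weights \eqref{eq:par} take about $n/2$ values. We do not know
the best exponent for weights that take a bounded number of distinct values.

\end{document}
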